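# SHARED-INPUT CROWN: NEAR-OPTIMAL AFFINE BOUNDS FOR CORRELATED ATTENTION SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention scores come from one input, yet affine softmax bounds are usually required to hold on a box in which every score moves freely. Threshold-Mass CROWN gives such a bound, without a guarantee of tightness. Even the best bound on the box can lose nearly half of the objective's range. We bound attention directly on correlated scores: a linear function of an input from any convex set, plus independent residuals. For any prescribed slope, a deterministic algorithm returns a valid affine lower bound whose intercept is within $\varepsilon$ of the largest valid one. Its cost is near-linear in the number of scores, times polynomial factors and $2^{O(M)}$, where

$$M=\frac{\Delta^2}{\varepsilon}+\frac{\Delta^2\min\{\omega^2,\omega,\log K\}}{\varepsilon^2}.$$

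Here $\Delta$ measures the shared variation, $\omega$ is the residual width, and $K$ is the row length. Under Gap-ETH, this exponent is optimal up to a constant factor in each of its regimes. For Euclidean input balls, the first term improves to $\Delta^2/\varepsilon^{2/3}$, up to a logarithm.

## 1 INTRODUCTION

A transformer verifier must show that a class margin stays positive over a whole region of inputs. Backward verification does so by replacing each nonlinear operation with an affine lower bound. At an attention row, the expression to be replaced is a weighted sum of softmax probabilities. Any slack introduced there weakens the final certificate.

Threshold-Mass CROWN (Anonymous, 2026) constructs an affine bound for this sum in $O(K\log K)$ time. Its main theorem states that the bound is valid on the box of score ranges. Two losses remain uncontrolled. First, the plane may lie far below the best plane with the same slope. Second, it must stay below the objective at score vectors that no input produces. Propagating the plane toward the input does not repair the second loss, because those vectors have already lowered its intercept.

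We introduce **Shared-Input CROWN**, which controls both losses. It uses the affine dependence of the scores on the input, which a verifier computes before reducing it to intervals. Whatever this dependence does not explain is kept in a residual box. The method lists candidate values for the shared part of the scores. For each candidate, it optimizes the residuals and then solves one convex problem in the input.

We prove that the resulting intercept is valid and within $\varepsilon$ of optimal. The guarantee covers every slope, all widths, and any number of rows sharing an input. The Threshold-Mass setting is the case of one row with no shared part.

We also determine the price of this accuracy. Fix the size of the shared variation. The exponential factor is $2^{\Theta(1/\varepsilon)}$ without residuals, $2^{\Theta(1/\varepsilon^2)}$ with residuals of constant width, and $K^{\Theta(1/\varepsilon^2)}$ with wide residuals. The lower bounds assume Gap-ETH and hold for a single row. Euclidean input balls escape the first of these barriers.

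## 2 RELATED WORK

Earlier results either work on score boxes or retain correlations at an accuracy fixed by the relaxation. Our construction combines this verification problem with tools from approximation algorithms.

**Bounds on score boxes.** CROWN supplies the backward framework (Zhang et al., 2018). Wei et al. (2023) and Zhang et al. (2024) bound individual softmax outputs. Rezazadeh & Davoodi (2026) compute the best constant bound for a weighted sum. Threshold-Mass, the closest work, gives an affine bound for that sum (Anonymous, 2026, Theorems 3.2 and 3.4). Berrada et al. (2021) compute the exact intercept for a given slope in $O(K3^K)$ time. Proposition 3.5 limits every convex bound valid on the box, including the convex envelope.

**Bounds that retain correlations.** Zonotope verifiers carry shared linear terms through attention and enclose the remaining error (Bonaert et al., 2021; Duong et al., 2026). Ataei (2026; 2027) proves that conic relaxations have a gap of second order in the perturbation radius, and that this order is attained. Those relaxations also treat varying values and bilinear scores, which we leave to the surrounding verifier. Their gap is determined by the instance, whereas our tolerance can be chosen freely. The first paper also solves the case of a fixed query with independent keys and proves hardness from bilinear scores. Our lower bounds use affine scores.

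**Nets and sketches.** Enumerating a net and solving a convex problem at each point is an established approach (Barman, 2015; Brandão & Harrow, 2015). Our list combines sign sketches (Alon et al., 1999), rounding (Alon & Klartag, 2017), expander walks on four-wise independent signs (Lovett & Sodin, 2008), and intersected confidence intervals (Devroye et al., 2016). The residual step uses knapsack-style rounding (Ibarra & Kim, 1975). The convex step uses relative smoothness (Bauschke et al., 2017). The Euclidean result draws on cubic regularization (Nesterov & Polyak, 2006) and subspace enumeration (Arora et al., 2015).

## 3 SHARED-INPUT CROWN: BUILDING A BOUND ON CORRELATED SCORES

We first state the problem and its three ingredients, and then combine them into the main theorem. The remaining subsections compare the result with box bounds and examine its cost. Proofs appear in Appendices A and B.

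### 3.1 THE LOCAL VERIFICATION PROBLEM

**Problem statement.** There are $R$ attention rows, each with $K\ge2$ scores. Together the scores have the form

$$s=Wx+v,\qquad x\in\mathcal X,\quad v\in\mathcal B=[\ell,u]\subset\mathbb R^{RK}. \tag{1}$$

The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and is scaled to lie in the Euclidean unit ball. We access it only by minimizing linear functions over it. Let $w_{ij}$ be the row of $W$ that produces score $j$ of attention row $i$. The *shared radius* and *residual width* are

$$\Delta=\max_{i,j}\|w_{ij}\|_2,\qquad \omega=\max_{i,j}(u_{ij}-\ell_{ij}).$$

Write $p=\operatorname{softmax}$. Given coefficient vectors $c_i$, the objective is

$$F(s)=\sum_{i=1}^R c_i^\top p(s_i).$$

Put $r_i=\max_jc_{ij}-\min_jc_{ij}$, and scale the objective so that $\sum_ir_i\le1$.

For arbitrary slopes $a\in\mathbb R^{RK}$ and $\alpha\in\mathbb R^n$, we seek an intercept $B$ such that

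$$a^\top s+\alpha^\top x+B\le F(s)\qquad\text{whenever (1) holds.} \tag{2}$$

The largest valid intercept is

$$\beta=\min_{x\in\mathcal X,\ v\in\mathcal B}\Phi(x,v),\qquad \Phi(x,v)=F(Wx+v)-a^\top(Wx+v)-\alpha^\top x.$$

Taking $R=1$, $W=0$ and $\alpha=0$ recovers the problem addressed by Threshold-Mass. As in that work, operation counts assume real arithmetic with unit-cost elementary functions.

### 3.2 MAKING THE OBJECTIVE CONVEX

The curvature of a weighted softmax is controlled by that of $\operatorname{LSE}(z)=\log\sum_je^{z_j}$. For reference scores $\hat s$, define

$$\mathcal D(s,\hat s)=\sum_ir_i\left[\operatorname{LSE}(s_i)-\operatorname{LSE}(\hat s_i)-p(\hat s_i)^\top(s_i-\hat s_i)\right]\ge0.$$

**Lemma 3.1** (Convex correction). *For every $\hat s$, the function $F+\mathcal D(\cdot,\hat s)$ is convex. Its second derivative in direction $d$ is at most $2\|d\|_\infty^2$.*

The correction is small near $\hat s$. We therefore need a reference close to the unknown minimizer.

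### 3.3 LISTING CANDIDATES AND OPTIMIZING RESIDUALS

Approximating every score at once would put $\log K$ in the exponent even for narrow boxes. It is enough to give each score a small error with Gaussian tails.

**Lemma 3.2** (Candidate list). *Let $\Delta>0$ and let $m\ge1$ be an integer. One can deterministically construct a list $\mathcal N\subset[-\Delta,\Delta]^{RK}$ of size $n^22^{O(m)}$ in $RKn^32^{O(m)}$ operations, with the following property. For every $\|x\|_2\le1$, there is a random member $z$ of $\mathcal N$ such that*

$$\mathbb E\exp\left(\frac{m(z_{ij}-w_{ij}^\top x)^2}{C_1\Delta^2}\right)\le2\qquad\text{for all }i,j,$$

*where $C_1$ is an absolute constant.*

Randomness enters only the analysis. When $\Delta=0$, we use $\mathcal N=\{0\}$.

Once the shared part is fixed, the rows separate, and each row ranges over a box.

**Lemma 3.3** (Residual optimization). *Given $z$ and $0<\varepsilon\le1$, one can minimize $F(z+v)-a^\top v$ over $\mathcal B$ to additive error $\varepsilon$, and return the corresponding $v$, in $O(RK\log^4(2K)(1+\omega)/\varepsilon^3)$ operations.*

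### 3.4 COMBINING THE STEPS

Write $\bar\omega=\min\{\omega,1\}$ and $\Lambda=1+\min\{\omega,\log K\}$. The *list at resolution $\eta$* is the list of Lemma 3.2 with $m=1+\lceil10C_1\Lambda\Delta^2/\eta^2\rceil$. We read $\varepsilon/0$ as infinity.

**Algorithm 1** Shared-Input CROWN

**Input:** $c,W,\mathcal X,\mathcal B$, slopes $(a,\alpha)$, and a tolerance $0<\varepsilon\le1$.

1. Form the list at resolution $\eta=\frac1{100}\min\{\sqrt\varepsilon,\varepsilon/\bar\omega\}$.
2. For each listed $z$, obtain $v_z$ from Lemma 3.3 with error $\varepsilon/4$.
3. For each $z$, find $x_z\in\mathcal X$ minimizing the convex function $\Phi(x,v_z)+\mathcal D(Wx+v_z,z+v_z)$ to error $\varepsilon/4$.

**Output:** $B=\min_z\Phi(x_z,v_z)-\varepsilon$.

**Theorem 3.4** (Validity and near-optimality). *For every instance of Section 3.1, Algorithm 1 returns an intercept with*

$$\beta-\varepsilon\le B\le\beta.$$

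*In particular, (2) holds. Put*

$$M=M_1+M_2,\qquad M_1=\frac{\Delta^2}{\varepsilon},\qquad M_2=\frac{\Delta^2\min\{\omega^2,\omega,\log K\}}{\varepsilon^2}. \tag{3}$$

*The algorithm is deterministic. It uses $2^{O(1+M)}n^2$ linear minimizations over $\mathcal X$ and*

$$2^{O(1+M)}\cdot RK\log^4(2K)\cdot n^3(1+\omega)/\varepsilon^3$$

*other operations.*

The exponent contains neither the input dimension nor the number of rows. For fixed $\Delta$, $\omega$ and $\varepsilon$, it is also bounded independently of the row length.

### 3.5 WHY A BOUND ON THE BOX CANNOT SUFFICE

One might hope to obtain the same accuracy by improving the bound on the score box and then propagating it exactly. The following example rules this out.

**Proposition 3.5** (Separation from every box bound). *Let $\Delta>0$, and let $K\ge4$ be a power of two. There is a one-row instance with an $\ell_\infty$ input ball, shared radius $\Delta$, no residuals, and $c\in\{0,1\}^K$ such that*

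$$\min_{x\in\mathcal X}F(Wx)\ge\frac12-\frac{\Delta e^\Delta}{\sqrt K}.$$

*Every convex $g$ with $g\le F$ on the smallest box containing $W\mathcal X$ satisfies*

$$\min_{x\in\mathcal X}g(Wx)\le\frac1{1+\cosh\Delta}.$$

As $K$ grows, the difference between these bounds tends to $\frac12\tanh^2(\Delta/2)$. For any fixed $\Delta$ and $\varepsilon$, Theorem 3.4 reduces the loss to $\varepsilon$ in polynomial time.

### 3.6 THE EXPONENT IS OPTIMAL

Call a formula *$\gamma$-unsatisfiable* if every assignment violates at least a $\gamma$ fraction of its clauses. Gap-ETH asserts that, for some $\gamma>0$, distinguishing satisfiable from $\gamma$-unsatisfiable 3CNF formulas with $N$ clauses requires time $2^{\Omega(N)}$ (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Theorem 3.6** (Matching lower bound). *For each $\gamma\in(0,1]$ there is a constant $C_0$ with the following property. Take a 3CNF formula with $N$ clauses and parameters $\Delta,\omega,\varepsilon,K$ satisfying*

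$$\varepsilon\le1/C_0,\qquad \Delta\ge C_0\varepsilon,\qquad K\ge C_0N^2,\qquad M\ge C_0N. \tag{4}$$

*In time polynomial in $K$ and the encoding length of the parameters, one can construct a number $\beta_0$ and a one-row instance such that:*

1. *The instance has at most $K$ tokens, shared radius at most $\Delta$, residual width at most $\omega$, and an explicit polytope $\mathcal X$.*
2. *If the formula is satisfiable, then $\beta\le\beta_0$.*
3. *If the formula is $\gamma$-unsatisfiable, then $\beta\ge\beta_0+2\varepsilon$.*

Now let the parameters be any efficiently computable functions of $N$ satisfying (4), with $M=O(N)$ and $K/\varepsilon=2^{o(N)}$. Under Gap-ETH, no algorithm attains the accuracy of Theorem 3.4 on that parameter family in time $2^{o(M)}\operatorname{poly}(K,n,1/\varepsilon)$. Both terms of (3), and all three branches of the minimum, are therefore necessary.

For narrow residuals, the difficulty persists on the usual perturbation sets.

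**Proposition 3.7** (Norm balls). *If $\omega\le1$, Theorem 3.6 holds with $\mathcal X=[-1,1]^n/\sqrt n$. If also $\Delta\le1$, it holds for the Euclidean unit ball with $M_2$ in place of $M$.*

### 3.7 A SMALLER EXPONENT FOR EUCLIDEAN BALLS

The term $M_1$ comes from a quadratic approximation error. On a Euclidean ball, we can keep the quadratic part of the objective and pay only a cubic error.

**Theorem 3.8** (Euclidean inputs). *If $\mathcal X$ is the Euclidean unit ball, an intercept in $[\beta-\varepsilon,\beta]$ can be computed deterministically in*

$$2^{O(M_2)}\left(\frac{2+\Delta}{\varepsilon}\right)^{O(1+\Delta^2/\varepsilon^{2/3})}RK\log^4(2K)(1+\omega)\,n^{O(1)}$$

*operations, counting a symmetric eigendecomposition as $n^{O(1)}$ operations.*

Suppose $\Delta^2\le\omega\le1$. Then $\Delta^2/\varepsilon^{2/3}\le1+\Delta^6/\varepsilon^2=O(1+M_2)$. In this range, the exponent matches Proposition 3.7 up to a factor $O(\log(2/\varepsilon))$.

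## 4 USING THE BOUND IN A VERIFIER

**Obtaining the score model.** CROWN produces linear enclosures $Lx+\ell'\le s\le Ux+u'$. Set $W=(L+U)/2$, and let $t$ be the coordinatewise maximum of $(U-L)x/2$ over $\mathcal X$. Then (1) holds with $\ell=\ell'-t$ and $u=u'+t$.

**Strengthening Threshold-Mass.** Run Algorithm 1 with the Threshold-Mass slope and $\alpha=0$, and keep the larger of the two intercepts. Both are valid on the scores that the network can produce. The resulting plane is never below the Threshold-Mass plane. Since the slope is unchanged, the completed bound increases by the full gain in the intercept.

**Completing the bound.** Suppose the other terms of the margin have the affine lower bound $b^\top x+b_0$. Choose $a=0$ and $\alpha=-b$. Then $B+b_0$ is a certificate within $\varepsilon$ of the minimum of $F(s)+b^\top x+b_0$ over (1). No sound method given only these data can improve it by more than $\varepsilon$.

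## 5 LIMITATIONS

Optimality is relative to the model (1) with fixed coefficients. Slack in the residual box or in other layers remains. The algorithm costs more than Threshold-Mass, its constants are large, and we report no experiments.

The upper bounds count real operations and include no floating-point analysis. The time lower bounds concern Turing machines and assume Gap-ETH. We do not know whether the power $2/3$ in Theorem 3.8 is optimal when the residuals vanish.

## 6 CONCLUSION

An affine attention bound can be made nearly optimal on correlated scores, where every bound valid on the box can retain a constant error. For general convex inputs, the exponential cost is given by (3), and Gap-ETH excludes a smaller order of exponent. Euclidean inputs permit a further saving.

## REFERENCES

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

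N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. Threshold-Mass CROWN: Bounding attention for transformer verification. Submission to ICLR 2027, 2026.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *JACM*, 2015.

M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

M. Ataei. Conic programming for transformer certification. arXiv:2612.50919, 2027.

S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

L. Berrada et al. Make sure you're unsure: A framework for verifying probabilistic specifications. *NeurIPS*, 2021.

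G. Bonaert, D. Dimitrov, M. Baader, and M. Vechev. Fast and precise certification of transformers. *PLDI*, 2021.

F. Brandão and A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

L. Devroye, M. Lerasle, G. Lugosi, and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

H. Duong, T. Le, and T. Nguyen. ZonoGPT: Towards an abstract domain for verifying large GPT models. arXiv:2609.34457, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *JACM*, 1975.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

S. Lovett and S. Sodin. Almost Euclidean sections of the $N$-dimensional cross-polytope using $O(N)$ random bits. *Commun. Contemp. Math.*, 2008.

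P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015. arXiv:1212.2015.

N. Rezazadeh and A. Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

D. Wei et al. Convex bounds on the softmax function with applications to robustness verification. *AISTATS*, 2023.

H. Zhang et al. Efficient neural network robustness certification with general activation functions. *NeurIPS*, 2018.

Y. Zhang, L. Shen, S. Guo, and S. Ji. GaLileo: General linear relaxation framework for tightening robustness certification of transformers. *AAAI*, 2024.

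## A PROOFS OF THE BOUNDS

We establish the three ingredients in order and then prove the main theorem. The separation and the Euclidean improvement follow. For a probability vector $p$, write $\mathbb E_pd=\sum_jp_jd_j$. Scalar functions act coordinatewise on vectors.

### A.1 DERIVATIVES OF A WEIGHTED SOFTMAX

Consider one row $f(s)=c^\top p(s)$ with coefficient range $r$. Put $p=p(s)$ and $\tilde d=d-\mathbb E_pd$. Differentiation gives

$$Df[d]=\mathbb E_p[\tilde c\tilde d],\qquad D^2f[d,d']=\mathbb E_p[\tilde c\tilde d\tilde d'],$$

$$D^3f[d,d,d]=\mathbb E_p[\tilde c\tilde d^3]-3\,\mathbb E_p[\tilde c\tilde d]\,\mathbb E_p[\tilde d^2].$$

We have $|\tilde c_j|\le r$ and $\mathbb E_p|\tilde d|^3\le8\,\mathbb E_p|d|^3$. Hölder's inequality therefore yields

$$|Df[d]|\le r\sqrt{\mathbb E_pd^2},\quad |D^2f[d,d']|\le r\sqrt{\operatorname{Var}_pd\,\operatorname{Var}_pd'},\quad |D^3f[d,d,d]|\le32r\,\mathbb E_p|d|^3. \tag{5}$$

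*Proof of Lemma 3.1.* Since $D^2\operatorname{LSE}[d,d]=\operatorname{Var}_pd$, equation (5) shows that row $i$ contributes between $0$ and $2r_i\operatorname{Var}_{p(s_i)}d_i$ to the second derivative. Sum over the rows. □

### A.2 CONSTRUCTING THE CANDIDATE LIST

We describe the input by a short integer sketch and enumerate all possible sketches. The construction uses three known facts.

1. There is an explicit multiset $\Omega\subset\{\pm1\}^n$ of size $O(n^2)$ whose uniform distribution has unbiased, four-wise independent coordinates (Alon et al., 1986). Its size is a power of two, and duplication makes it a square.
2. On any square number of vertices there is an explicit 8-regular graph with second eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2).
3. Let $X_1,\dots,X_m$ be a stationary reversible Markov chain on a Polish space, with spectral gap at least a fixed positive constant. If $|f-\mathbb Ef|\le L$, then

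$$\Pr\Big(\Big|\sum_{t}f(X_t)-m\,\mathbb Ef\Big|\ge y\Big)\le2\exp\left(-\frac{c_0y^2}{m\operatorname{Var}f+Ly}\right), \tag{6}$$

where $c_0>0$ depends only on that constant (Paulin, 2015; Theorem 3.9 in the arXiv version).

*Proof of Lemma 3.2.* By scaling, assume $\Delta=1$. Place the graph of fact 2 on $\Omega$. Enumerate all walks $g_1,\dots,g_m$ and all $b\in\mathbb Z^m$ with $\|b\|_1\le4m$. There are at most $|\Omega|\,8^m2^m\binom{5m}{m}=n^22^{O(m)}$ pairs.

**Decoding a pair.** For each row $w$ of $W$, set $Y_t=b_t\,g_t^\top w$. For $1\le k\le m$, let $\mu_k$ be the average of the $Y_t$ after clipping them to $[-\sqrt{m/k},\sqrt{m/k}]$. With a large absolute constant $C\ge5$, define

$$I_k=\big[\mu_k-C\sqrt{k/m},\ \mu_k+C\sqrt{k/m}\big],\qquad I_{m+1}=[-1,1].$$

Take the smallest $k$ for which $I_k\cap\dots\cap I_{m+1}$ is nonempty. Its midpoint is the decoded coordinate $z_w$. This costs $O(mn+m^2)$ operations per coordinate.

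**Choosing a random pair.** Fix $x$ and take a stationary random walk. Let $b_t=\lfloor g_t^\top x+U_t\rfloor$, where the $U_t$ are independent and uniform on $[0,1)$. The chain $(g_t,U_t)$ is reversible. Its spectrum is that of the walk together with zero, so (6) applies.

Given $g_t$, the integer $b_t$ has mean $g_t^\top x$ and variance at most $1/4$. Four-wise independence gives

$$\mathbb EY_t=w^\top x,\qquad \mathbb EY_t^2\le3+\tfrac14<4,\qquad \mathbb E|b_t|\le2.$$

Clipping at $\sqrt{m/k}$ changes the mean by at most $4\sqrt{k/m}$. Apply (6) with $L=2\sqrt{m/k}$ and $y=(C-4)\sqrt{km}$. For sufficiently large $C$, we obtain $\Pr(w^\top x\notin I_k)\le2e^{-k}$.

With probability at least $1-4e^{-k}$, the number $w^\top x$ therefore belongs to all of $I_k,\dots,I_{m+1}$. On this event $z_w\in I_k$, so the error is at most $2C\sqrt{k/m}$. For $k>m$, this error bound always holds.

By Markov's inequality, $\|b\|_1\le4m$ has probability at least $1/2$. Condition on this event, which does not depend on $w$. Then $z\in\mathcal N$, and

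$$\Pr\big(m(z_w-w^\top x)^2>4C^2k\big)\le8e^{-k}\qquad(k=1,2,\dots).$$

Integrating this tail proves the lemma for a sufficiently large $C_1$. □

### A.3 MEASURING ERRORS UNDER THE ATTENTION WEIGHTS

A token with an inaccurate score may attract attention, and the residuals may give it still more. We show that Gaussian tails absorb both effects.

Let $\pi$ be a probability vector, let $\theta\in[0,1]$, and let $p_j\propto\pi_je^{\theta d_j}$. For every nondecreasing $\phi\ge0$,

$$\mathbb E_p\phi(|d|)\le\mathbb E_\pi[e^{|d|}]\;\mathbb E_\pi[e^{|d|}\phi(|d|)]\le\mathbb E_\pi[e^{2|d|}\phi(|d|)]. \tag{7}$$

The first step uses $1/\mathbb E_\pi e^{\theta d}\le\mathbb E_\pi e^{-\theta d}$. The second holds because two nondecreasing functions of $|d|$ have nonnegative covariance.

**Lemma A.1** (A good candidate). *Fix $x^*\in\mathcal X$ and $0<\eta\le1$. For a candidate $z$, put $d=z-Wx^*$ and*

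$$\mathcal P_i=\{p((Wx^*+\theta d+v)_i):\theta\in[0,1],\ v\in\mathcal B\},\qquad Q_k=\sum_ir_i\max_{p\in\mathcal P_i}\mathbb E_p\big[|d_i|^ke^{4|d_i|}\big].$$

*Some $z$ in the list at resolution $\eta$ satisfies $Q_2\le120\eta^2$ and $Q_3\le120\eta^3$.*

*Proof.* Draw $z$ as in Lemma 3.2, so that $\mathbb E\exp(10\Lambda d_{ij}^2/\eta^2)\le2$. Fix a row $i$ and $k\in\{2,3\}$, and put $\phi(t)=t^ke^{4t}\mathbf 1_{\{t>\eta\}}$. There is a probability vector $\pi$, independent of $z$, such that

$$\mathbb E_p\phi(|d_i|)\le e^\Lambda\,\mathbb E_\pi\big[e^{2|d_i|}\phi(|d_i|)\big]\qquad\text{for all }p\in\mathcal P_i. \tag{8}$$

If $\log K\le\omega$, the uniform vector works. Otherwise take $\pi=p((Wx^*+\ell)_i)$. Moving the residual from $\ell$ to $v$ multiplies each probability by at most $e^\omega$, so (8) follows from (7).

For $t=\eta y$ with $y>1$, we have

$$e^\Lambda t^ke^{6t}\le\eta^ke^{\Lambda+9y}\le\eta^ke^{10\Lambda y^2}.$$

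Thus the right side of (8) has expectation at most $2\eta^k$. Coordinates with $|d_{ij}|\le\eta$ contribute at most $e^4\eta^k$. Consequently,

$$\mathbb E[Q_2/\eta^2+Q_3/\eta^3]\le2(e^4+2)<120,$$

and some candidate satisfies both bounds. □

### A.4 OPTIMIZING THE RESIDUALS

After guessing the softmax denominator, the objective becomes a sum over tokens. A dynamic program then enforces the guess approximately.

*Proof of Lemma 3.3.* Rows with $r_i=0$ give linear problems. In every other row, subtract the smallest coefficient and divide the objective by $r_i$. It suffices to minimize $f(s)-a^\top s$ to error $\varepsilon$ on a box $[s^-,s^+]$ of width at most $\omega$, where $f=c^\top p$ and $c\in[0,1]^K$.

Set $\theta=\varepsilon/20$, $h=1+\lceil\log_2K\rceil$, and $\delta=\theta/h$. Try every

$$\tau\in\operatorname{LSE}(s^-)+\theta\{0,1,\dots,\lceil\omega/\theta\rceil\}.$$

For an assignment to a set $J$ of tokens, define

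$$\text{mass}=\sum_{j\in J}(e^{s_j-\tau}+1/K),\qquad \text{cost}=\sum_{j\in J}(c_je^{s_j-\tau}-a_js_j).$$

Cover $[1/K,4]$ by $O(\log^2(2K)/\varepsilon)$ closed intervals of logarithmic length at most $\delta$.

Place the tokens at the leaves of a balanced binary tree. At a leaf, minimize the cost within each attainable mass interval. This is a one-variable convex problem with a closed-form solution. At an internal node, combine all pairs of entries from its children, and keep the cheapest combination in each mass interval. At the root, keep the entries with $|\log(\text{mass}/2)|\le2\theta$. Return the cheapest such entry over all $\tau$. These steps have the stated cost.

Let $s^*$ be optimal. Some trial has $|\tau-\operatorname{LSE}(s^*)|\le\theta$. In that trial the logarithm of the mass of $s^*$ is within $\theta$ of $\log2$. By induction, a subtree with $l$ levels keeps an entry that costs no more than the restriction of $s^*$ and differs from it in logarithmic mass by at most $l\delta$. All masses in this induction are at most $2e^{2\theta}<4$. The entry obtained at the root is therefore kept.

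For a complete assignment, $\text{cost}=f(s)(\text{mass}-1)-a^\top s$. When $|\log(\text{mass}/2)|\le2\theta$, this differs from the true objective by at most $|\text{mass}-2|\le5\theta$. Applying this to $s^*$ and to the returned entry bounds the total error by $10\theta\le\varepsilon$. □

### A.5 PROOF OF VALIDITY AND NEAR-OPTIMALITY

Let $(x^*,v^*)$ minimize $\Phi$. The residual step is solved at a candidate rather than at $Wx^*$. The next lemma bounds the effect of that substitution.

**Lemma A.2** (Transferring the residual). *Let $z$ satisfy Lemma A.1, and let $v$ solve the problem in Lemma 3.3 to error $\varepsilon'$. Then*

$$\Phi(x^*,v)\le\beta+\varepsilon'+22\bar\omega\eta.$$

*Proof.* Define $G(\theta)=F(Wx^*+\theta d+v)-F(Wx^*+\theta d+v^*)$. We have

$$G(0)-a^\top(v-v^*)=\Phi(x^*,v)-\beta,\qquad G(1)-a^\top(v-v^*)\le\varepsilon'.$$

Put $q_i=\max_{p\in\mathcal P_i}\mathbb E_pd_i^2$. By the first bound in (5), row $i$ contributes at most $2r_i\sqrt{q_i}$ to $|G'|$. Integrating the second bound from $v^*$ to $v$ shows that it also contributes at most $r_i\omega\sqrt{q_i}$. Cauchy–Schwarz gives $|G'|\le2\bar\omega\sqrt{Q_2}\le22\bar\omega\eta$. □

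For the convex step we use the Frank–Wolfe method (Jaggi, 2013, Theorem 1). Suppose a convex function has second derivative at most $L$ along every segment of $\mathcal X$ parametrized by $[0,1]$. Then $t\ge1$ iterations give error at most $2L/(t+2)$. Each iteration needs one gradient and one linear minimization.

*Proof of Theorem 3.4.* Every pair $(x_z,v_z)$ is feasible, so $B\ge\beta-\varepsilon$.

For validity, take the candidate $z$ of Lemma A.1. Taylor's theorem for $\operatorname{LSE}$ gives

$$\mathcal D(Wx^*+v_z,z+v_z)\le Q_2/2\le60\eta^2.$$

Since $\mathcal D\ge0$, step 3 and Lemma A.2 imply

$$\Phi(x_z,v_z)\le\Phi(x^*,v_z)+60\eta^2+\frac\varepsilon4\le\beta+\frac\varepsilon2+22\bar\omega\eta+60\eta^2\le\beta+\varepsilon.$$

Hence $B\le\beta$.

The list has $m=O(1+\Lambda\Delta^2(1/\varepsilon+\bar\omega^2/\varepsilon^2))$. If $\omega\le1$, then $\Lambda\le2$ and $\min\{\omega^2,\omega,\log K\}\ge\omega^2\log2$. If $\omega>1$, then $\Lambda=O(\min\{\omega,\log K\})$ and $1/\varepsilon\le1/\varepsilon^2$. In both cases $m=O(1+M)$.

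By Lemma 3.1, step 3 has $L\le8\Delta^2$. It needs $O(1+M_1)$ iterations, each with $O(RKn)$ operations and one linear minimization. Lemmas 3.2 and 3.3 supply the remaining costs. □

### A.6 PROOF OF THE SEPARATION

In the example, each score can move by $\Delta$, but few scores can move far at the same time.

*Proof of Proposition 3.5.* Let $H$ be a $K\times K$ Hadamard matrix. Take $W=\Delta H/\sqrt K$ and $\mathcal X=[-1,1]^K/\sqrt K$. Each score ranges over $[-\Delta,\Delta]$, while $\|Wx\|_2\le\Delta$. Set $c_j=1$ on the first half of the tokens and $c_j=0$ on the second half.

For $s=Wx$, the sum of $e^{s_j}$ over either half differs from $K/2$ by at most $e^\Delta\|s\|_1\le\Delta e^\Delta\sqrt K$. This proves the lower bound on $F$.

Let $y$ be zero on the first half and alternate between $\Delta$ and $-\Delta$ on the second. Both $y$ and $-y$ lie in the score box, and $F(\pm y)=1/(1+\cosh\Delta)$. Convexity gives $g(0)\le1/(1+\cosh\Delta)$. Finally, $0\in W\mathcal X$. □

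### A.7 PROOF FOR EUCLIDEAN BALLS

We enumerate the most negative directions of a quadratic model. Subtracting a multiple of $1-\|x\|^2$ makes the other directions convex. A random step in the enumerated subspace recovers the subtracted amount while barely moving each score.

*Proof of Theorem 3.8.* Assume $\Delta>0$, since otherwise Theorem 3.4 applies. Let $\varepsilon'$ be a sufficiently small absolute multiple of $\varepsilon$. Put

$$\eta_0=(\varepsilon')^{1/3},\qquad \eta=\min\{\eta_0,\varepsilon'/\bar\omega\},\qquad k=1+\lceil\Delta^2/\eta_0^2\rceil.$$

For each $z$ in the list at resolution $\eta$, compute $v$ by Lemma 3.3 with error $\varepsilon'$.

**The quadratic model.** Obtain $q(x)$ from $\Phi(x,v)$ by replacing $F$ with its second-order Taylor polynomial at $z+v$. Define the even convex function

$$\Psi(d)=\sum_ir_i\,\mathbb E_{p(z_i+v_i)}\big[|d_i|^3e^{2|d_i|}\big].$$

Taylor's theorem, (5) and (7) give

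$$|\Phi(x,v)-q(x)|\le6\Psi(Wx-z). \tag{9}$$

Write the quadratic part of $q$ as $x^\top Ax$, with $A$ symmetric. Equation (5) gives $\|A\|\le\Delta^2/2$.

**The convex problems.** If $A$ has fewer than $k$ negative eigenvalues, let $U$ be its negative eigenspace and set $\nu=0$. Otherwise let $U$ be spanned by eigenvectors for the $k$ smallest eigenvalues, and let $-\nu$ be the largest of these. With $P$ the orthogonal projection onto $U$, both cases give $A+\nu I+\Delta^2P\succeq0$.

Cover the unit ball of $U$ to distance $\sqrt{\varepsilon'}/(1+\Delta)$ by points of a cubic grid. Comparing volumes shows that $(O(1+\Delta)/\sqrt{\varepsilon'})^k$ points suffice. For each such point $y$, minimize the convex function

$$J(x)=q(x)-\nu(1-\|x\|^2)+\Delta^2\|Px-y\|^2+3\Psi(2(Wx-z))$$

over the unit ball, to error $\varepsilon'$. Let $J_{\min}$ be the smallest value found over all $z$ and $y$.

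**Bounding $J_{\min}$ from above.** Take the candidate of Lemma A.1 and the grid point nearest $Px^*$. Then

$$\Psi(Wx^*-z)\le\Psi(2(Wx^*-z))\le8Q_3=O(\varepsilon').$$

Equation (9) and Lemma A.2 give $J(x^*)\le\beta+O(\varepsilon')$.

**Bounding $J_{\min}$ from below.** Fix any $z$, $y$ and $\|x\|\le1$. If $\nu=0$, then $\Psi(2d)\ge8\Psi(d)$ and (9) give $J(x)\ge\Phi(x,v)\ge\beta$.

Otherwise choose orthonormal vectors $f_1,\dots,f_{k-1}\in U\cap x^\perp$. With independent uniform signs $\xi_t$, set

$$h=\sqrt{\frac{1-\|x\|^2}{k-1}}\ \sum_t\xi_tf_t.$$

Then $\|x+h\|=1$, $\mathbb Eh=0$, and $h^\top Ah\le-\nu(1-\|x\|^2)$. Hence $\mathbb Eq(x+h)\le q(x)-\nu(1-\|x\|^2)$.

Each $w_{ij}^\top h$ is a weighted sum of independent signs, with variance at most $\Delta^2/(k-1)\le\eta_0^2\le1$. Hoeffding's inequality gives $\mathbb E\Psi(2Wh)=O(\eta_0^3)$. By (9) and the convexity of $\Psi$,

$$\beta\le\mathbb E\Phi(x+h,v)\le\mathbb Eq(x+h)+3\Psi(2(Wx-z))+3\,\mathbb E\Psi(2Wh)\le J(x)+O(\varepsilon').$$

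**The intercept and its cost.** All constants above are absolute. We can therefore choose $\varepsilon'$ so that $|J_{\min}-\beta|\le\varepsilon/2$, and return $J_{\min}-\varepsilon/2$.

The case distinction in Appendix A.5 now gives $m=O(1+\Delta^2/\varepsilon^{2/3}+M_2)$. Along any segment of the ball, $J$ has second derivative at most $e^{O(1+\Delta)}$. Each convex problem thus takes $e^{O(1+\Delta)}/\varepsilon$ Frank–Wolfe iterations. Multiplying by the list and grid sizes proves the theorem. □

## B PROOFS OF THE LOWER BOUNDS

We construct instances with real data and a gap of $3\varepsilon$. The weights, residual endpoints and slopes have magnitude polynomial in $K$. Rounding these and the threshold to $O(\log(K/\varepsilon))$ bits, without increasing norms or widths, preserves a gap of $2\varepsilon$.

### B.1 ONE CONSTRUCTION FOR ALL REGIMES

The input polytope describes fractional assignments to a formula. The curvature of the exponential rewards integral assignments. Residuals increase this reward, and wide residuals let one token stand for many clauses.

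*Proof of Theorem 3.6.* We may assume that every clause has three distinct variables; padding changes $N$ and $\gamma$ by constant factors. We will choose an integer $b\ge1$ and numbers $0<\delta\le1$ and $0\le\rho\le S$, where $S=7^b$. Put $\kappa=\rho/S$ and $\gamma_0=\gamma/2$.

**The input polytope.** Divide the clauses into $k=\lceil N/b\rceil$ groups of size $b$, repeating clauses to fill the last group. A *label* for a group chooses one of the seven satisfying assignments for each of its clauses. Each group has $S$ labels.

Give label $j$ a weight $y_j\ge0$, with total weight one in each group. For every variable, require the total weight assigning it true to be the same at all its occurrences. This polytope is nonempty: independently for each clause, choose uniformly among the assignments with an odd number of true literals. All marginals are then $1/2$.

Since $\|y\|_2^2\le k$, the input $x=y/\lceil\sqrt k\rceil$ lies in the unit ball.

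Call a group *bad* if all its weights are at most $1/2$. Every other group has a majority label, which agrees with the majority value of each variable. One assignment therefore satisfies all groups that are not bad. For a $\gamma$-unsatisfiable formula, at least $\max\{1,\gamma N/b\}\ge\gamma_0k$ groups are bad.

**The attention row.** Each label becomes a token with coefficient zero and score $\delta y_j+v_j$, where

$$v_j=\log(1+\rho\theta_j),\qquad \theta_j\in[0,1].$$

Add one token with coefficient one and fixed score $\log(kS)$. The shared radius is at most $2\delta\sqrt k$, and the residual width is $\omega_0=\log(1+\rho)$. The objective is

$$F=\frac1{1+Z},\qquad Z=\frac1{kS}\sum_j(1+\rho\theta_j)e^{\delta y_j}.$$

Put $t=\sum_j\theta_j/k$ and $Z_0=1+\kappa+(1+\rho)(e^\delta-1)/S\le4$. Since $\sum_jy_j=k$, we have $Z-Z_0=\kappa(t-1)-L$, where

$$L=\frac1{kS}\sum_j\left[(1+\rho)(e^\delta-1)y_j-(1+\rho\theta_j)(e^{\delta y_j}-1)\right].$$

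Strong convexity gives $e^{\delta y}-1\le(e^\delta-1)y-\delta^2y(1-y)/2$ on $[0,1]$. Therefore

$$L\ge\frac1{kS}\sum_j\left[\rho\delta(1-\theta_j)y_j+\frac{\delta^2}2y_j(1-y_j)\right]\ge0. \tag{10}$$

Set $\lambda=(1+Z_0)^{-2}\ge1/25$ and $\beta_0=(1+Z_0)^{-1}+\lambda\kappa$. Since $v=s-Wx$, we can choose the slopes so that

$$\Phi=F+\frac{\lambda\kappa}{k\omega_0}\sum_jv_j,$$

omitting the last term when $\rho=0$. Concavity gives $v_j\ge\omega_0\theta_j$. Expanding $1/(1+Z)$ about $Z_0$ now yields

$$\Phi\ge\frac1{1+Z}+\lambda\kappa t=\beta_0+\lambda L+\lambda\frac{(Z-Z_0)^2}{1+Z}, \tag{11}$$

with equality when $\theta$ is a zero–one vector.

**The gap.** A satisfying assignment gives an integral $y$. Taking $\theta=y$ makes $t=1$ and $L=0$, so $\beta=\beta_0$.

Suppose instead that at least $\gamma_0k$ groups are bad. Each has $\sum y_j(1-y_j)\ge1/2$, so (10) gives $L\ge\gamma_0\delta^2/(4S)$.

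For a second estimate, let $\Theta$ be the sum of $\theta_j$ in a group. The sum of $\theta_jy_j$ in that group is at most $\min\{1,\Theta\}\le(1+\Theta)/2$. In a bad group it is at most $\Theta/2$. Summing and using (10),

$$L\ge\frac{\kappa\delta}2\big(\gamma_0-(t-1)\big).$$

If $L<\gamma_0\kappa\delta/4$, then $t-1>\gamma_0/2$, and hence $Z-Z_0\ge\gamma_0\kappa/4$. The function $(Z-Z_0)^2/(1+Z)$ increases for $Z\ge Z_0$, so it is then at least $\gamma_0^2\kappa^2/96$. In either case, (11) gives

$$\beta-\beta_0\ge c_\gamma\max\{\delta^2/S,\ \kappa\min(\delta,\kappa)\} \tag{12}$$

for a constant $c_\gamma>0$.

**Choosing the parameters.** Fix $A\ge\max\{7,21/c_\gamma\}$, and take $C_0$ sufficiently large in terms of $A$.

1. If $\omega^2\le A^2\varepsilon$, use $b=1$, $\rho=0$ and $\delta^2=A\varepsilon$. Here $M\le(1+A^2)\Delta^2/\varepsilon$.
2. If $A^2\varepsilon<\omega^2\le9$, use $b=1$, $\rho=\omega$ and $\delta=A\varepsilon/\omega\le\kappa$. Here $M\le2\Delta^2\omega^2/\varepsilon^2$.
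3. If $\omega>3$, use $b=\lfloor\frac13\min\{\omega,\frac12\log K\}\rfloor\ge1$, $\rho=S$ and $\delta=A\varepsilon$. Here $\omega_0\le3b$, $S\le K^{1/3}$ and $M\le24b\Delta^2/\varepsilon^2$.

In each case $\delta\le1$, $\omega_0\le\omega$, and (12) is at least $3\varepsilon$. The condition $K\ge C_0N^2$ gives $kS+1\le K$.

It remains to check the shared radius. The bounds on $M$, together with $N\le M/C_0$, give $\delta^2N/b=O(A^3\Delta^2/C_0)$. In the first two cases $k=N$. In the third, $k\le1+N/b$ and $\delta\le A\Delta/C_0$. Thus $2\delta\sqrt k\le\Delta$ in all three cases. □

### B.2 NORM BALLS

Norm balls cannot express the consistency constraints above, so we use cuts instead. Standard linear-size reductions (Papadimitriou & Yannakakis, 1991) turn the formula into a multigraph with $E=O(N)$ edges and a threshold $\chi_0$. Its maximum cut fraction $\chi$ is at least $\chi_0$ in the satisfiable case. It is at most $\chi_0-\gamma'$ in the $\gamma$-unsatisfiable case, where $\gamma'>0$ depends only on $\gamma$.

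Remove isolated vertices and take two disjoint copies of the graph, again writing $E$ for the number of edges. This preserves $\chi$. Using opposite signs on the two copies gives a maximum cut whose sides have equal total degree.

*Proof of Proposition 3.7.* As before, $A$ is large in terms of $\gamma$, and $C_0$ is large in terms of $A$. Both constructions below use $O(N)$ tokens.

**Without residuals.** For the cube with $\omega^2\le A^2\varepsilon$, use one input per vertex and write $\xi=\sqrt n\,x$. Each edge $ij$ gives two tokens with coefficient zero and scores $\pm\delta(\xi_i-\xi_j)$. Add one token with coefficient one and score $\log(2E)$, and use zero slopes. The softmax denominator is convex in $\xi$, so it is largest at a vertex of the cube. Hence

$$\beta=\frac1{2+(\cosh2\delta-1)\chi}.$$

Taking $\delta^2=A\varepsilon$ gives a gap of at least $3\varepsilon$. The shared radius is at most $2\delta\sqrt E$, which is at most $\Delta$ by (4).

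**With residuals.** For the remaining cube case and for the Euclidean ball, use one input per edge. Let $D$ be the signed vertex–edge incidence matrix, and let $d_j$ be the degree of vertex $j$. Define

$$\pi_j=\frac{d_j}{2E},\qquad \zeta_j=\frac{\sqrt E\,(Dx)_j}{d_j},\qquad \rho=\tanh(\omega/2),\qquad \delta=\frac{A\varepsilon}{\omega}.$$

The hypotheses give $\delta\le1/A$ and shared radius at most $\delta\sqrt E\le\Delta$. Moreover $|\delta\zeta_j|\le1$: on the cube $|\zeta_j|\le1$, and on the ball $\Delta\le1$. The columns of $D$ sum to zero, so $\mathbb E_\pi\zeta=0$. Cauchy–Schwarz gives $\mathbb E_\pi\zeta^2\le\|x\|^2\le1$.

For $\sigma$ with entries in $[-1,1]$, we have $\mathbb E_\pi[\sigma\zeta]=\sigma^\top Dx/(2\sqrt E)$. Its maximum over $\sigma$ and $x$ is $V=\chi$ on the cube and $V=\sqrt\chi$ on the ball. The balanced maximum cut attains it, with $\mathbb E_\pi\sigma=0$.

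Give vertex $j$ two tokens. One has coefficient one and score $\log\pi_j+\delta\zeta_j$. The other has coefficient zero and the same score plus $\log(1+\rho\sigma_j)$, a residual of width $\omega$. Then

$$F=\frac1{2+\rho T},\qquad T=\frac{\mathbb E_\pi[\sigma e^{\delta\zeta}]}{\mathbb E_\pi e^{\delta\zeta}}.$$

Since $|e^t-1-t|\le t^2$ for $|t|\le1$,

$$\big|T-\mathbb E_\pi\sigma-\delta\,\mathbb E_\pi[\sigma\zeta]\big|\le2\delta^2. \tag{13}$$

Choose the slopes so that, up to a known additive constant,

$$\Phi=F+\frac{\rho}{2\omega}\,\mathbb E_\pi\log(1+\rho\sigma).$$

Concavity gives $\log(1+\rho\sigma_j)\ge\frac12\log(1-\rho^2)+\omega\sigma_j/2$. For an explicit constant $\beta_1$, it follows that

$$\Phi\ge\beta_1-\frac\rho4(T-\mathbb E_\pi\sigma)+\frac{\rho^2T^2}{4(2+\rho T)},$$

with equality when $\sigma$ is a sign vector. The last term is nonnegative, and by (13) it is $O(\rho^2\delta^2)$ at the balanced maximum cut. Applying (13) once more gives

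$$\beta=\beta_1-\frac{\rho\delta}4V+O(\rho\delta^2).$$

The values of $V$ in the two cases differ by at least $\gamma'/2$. Also $\rho\ge\omega/3$, so $\rho\delta\ge A\varepsilon/3$. Since $\delta\le1/A$, the gap is at least $3\varepsilon$ for sufficiently large $A$. □
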